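# Limits of stable variable selection with scale mixture penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** The exponential (EXP) approximation to the $L_0$ penalty was proposed as a stable route to the oracle property. Its estimator is a posterior mode under a Laplace scale mixture prior. We determine how far it can be improved by changing the mixture. Consider normal errors with known variance, $p\le n$ predictors and $p_0$ nonzero coefficients, where $p^c\le p_0\le p/2$ for some $c>0$. Take iid priors with bounded density whose posterior mode is continuous in the data. The weakest signal that permits the oracle property is then of order $(\log p)^{3/2}$ standard errors for EXP, $\log p$ for the best Laplace scale mixture, and $(\log p)^{3/4}$ for the best normal scale mixture. None reaches the optimal order $(\log p)^{1/2}$. We find the exact constants for orthogonal designs and for the worst design with a given smallest eigenvalue. For orthogonal designs, the two mixture bounds persist under arbitrary dependence between the scales. For orthogonal designs and iid priors, we also find the exact signal level when jumps of size $o(\sqrt{\log p})$ are allowed. In that setting the optimal order requires jumps of the same order as those of best subset selection.

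**Keywords** Penalized least squares · Scale mixture prior · Posterior mode · Stability · Lower bound · Oracle property

## 1 Introduction

A variable selection procedure should find the relevant predictors, estimate their coefficients with little bias, and change little when the data change little (Fan and Li 2001). Best subset selection, which uses the $L_0$ penalty, fails the last requirement (Breiman 1996). The LASSO (Tibshirani 1996) fails the second. Many smooth penalties lie between the two, including SICA (Lv and Fan 2009), SELO (Dicker et al. 2013) and the EXP penalty $\lambda(1-e^{-|\beta|/a})$, which goes back to Bradley and Mangasarian (1998).

Wang, Fan and Zhu (2018) recommended EXP as a more stable substitute for $L_0$. They gave a condition for its objective to be convex. They also stated an oracle property for a local minimizer, for nonzero coefficients much larger than $\sqrt p$ standard errors. No method can select consistently below the order $\sqrt{\log p}$, even in an orthogonal design (Butucea et al. 2018). MCP attains that order with a convex objective (Zhang 2010; Loh and Wainwright 2017).

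Unlike MCP, the penalties EXP, SICA and SELO are negative logarithms of scale mixtures of Laplace densities, and hence of normal densities. Polson and Scott (2012), Zhang and Tu (2012) and Zhang (2013) describe this connection. The same class contains the normal-exponential-gamma prior (Griffin and Brown 2011), the generalized double Pareto prior (Armagan et al. 2013) and the spike-and-slab LASSO (Ročková and George 2018). The mixing distribution is arbitrary, so one might expect some member of the class to do as well as MCP.

In this paper we show that, for large true models and normal errors, no member with bounded density and a continuous posterior mode does so. We identify the best possible signal level, including its constant, and construct priors that attain it. For orthogonal designs we also find the exact gain from allowing jumps, and we show that hyperpriors give no gain when the mode is continuous.

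The closest earlier work concerns particular families. Armagan et al. (2013) observed that imposing continuity on the generalized double Pareto mode creates a conflict between sparsity and bias. Zhang (2013) studied continuity and fixed-dimensional oracle properties for Bernstein penalties. Strawderman et al. (2013) obtained MCP by maximizing jointly over a coefficient and its scale, and also studied the mode with the scale integrated out. The negative results of Bhattacharya et al. (2016) and Tang et al. (2018) concern posterior concentration and thresholded posterior means, under restrictions on the mixing distribution. To our knowledge, no earlier signal lower bound beyond $\sqrt{\log p}$ covers all mixing distributions.

Section 2 defines the penalties and our measure of stability. Section 3 gives the signal thresholds, and Sect. 4 treats tuning and hyperpriors. Section 5 constructs the optimal penalties, and Sect. 6 concludes. All proofs are in the Appendix.

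## 2 Variable selection with scale mixture penalties

### 2.1 Linear models and posterior modes

Consider the model
$$
\mathbf y=\mathbf X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$
where $G=n^{-1}\mathbf X^\top\mathbf X$ is nonsingular and has unit diagonal. We work in standardized units:
$$
\theta=\frac{\sqrt n\,\beta}{\sigma},\qquad z=\frac{\mathbf X^\top\mathbf y}{\sigma\sqrt n}=G\theta^*+\xi,\qquad \xi\sim N(0,G).
$$
A penalized least squares estimator $\hat\theta$ is a global minimizer of
$$
Q(\theta)=\tfrac12\theta^\top G\theta-z^\top\theta+\sum_{j=1}^pP(|\theta_j|). \tag{1}
$$
It is the posterior mode when the coefficients have independent priors proportional to $e^{-P(|\theta_j|)}$. Improper priors are allowed.

### 2.2 Scale mixture penalties

For $\alpha\in\{1,2\}$, let $\mathcal M_\alpha$ consist of the functions
$$
P(t)=-\log F(t),\qquad F(t)=\int_{[0,\infty)}e^{-wt^\alpha/\alpha}\,\mu(dw),\qquad t\ge0, \tag{2}
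$$
where $\mu$ is any probability measure. Thus $\mathcal M_1$ represents the Laplace scale mixtures with bounded density, and $\mathcal M_2$ the normal scale mixtures with bounded density. Priors with a pole at zero are excluded, since their posterior density is infinite on every coordinate hyperplane.

Both classes are closed under addition and under rescaling of $t$. Moreover, $\mathcal M_1\subset\mathcal M_2$ (Andrews and Mallows 1974). Let $\mathcal E$ be the class of EXP penalties, $P(t)=\Lambda(1-e^{-t/a'})$ with $\Lambda,a'>0$. Such a penalty belongs to $\mathcal M_1$, with $a'w$ Poisson distributed with mean $\Lambda$.

### 2.3 Stability

Put $\Phi(t)=t^2/2+P(t)$. For a scalar $z\ge0$, let $\Theta(z)$ be the set of minimizers of $\Phi(t)-zt$ over $t\ge0$. Denote its smallest and largest elements by $t_-(z)$ and $t_+(z)$. When $G=I$, this thresholding rule, extended by symmetry, is applied to each coordinate. Its largest jump is
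$$
J(P)=\sup_{z\ge0}\{t_+(z)-t_-(z)\}.
$$
The rule is continuous exactly when $J(P)=0$. For the $L_0$ penalty, the jump equals the threshold.

The following fact from convex analysis describes continuity for a general design.

**Proposition 1** *Let $\Pi:\mathbb R^p\to[0,\infty)$ be continuous, and put $\Psi(\theta)=\frac12\theta^\top G\theta+\Pi(\theta)$. A global minimizer of $\Psi(\theta)-z^\top\theta$ can be chosen continuously in $z\in\mathbb R^p$ if and only if $\Psi$ is strictly convex.*

**Remark 1** In the original units, the EXP estimator is therefore continuous if and only if $\lambda/a^2\le\lambda_{\min}(G)$. Apart from the boundary case, the convexity condition of Wang et al. (2018) is necessary for continuity.

## 3 Theoretical properties of stable posterior modes

Write $A=\{j:\theta_j^*\ne0\}$, and let $\tilde\theta$ be the least squares estimator restricted to $A$. We say that $\hat\theta$ has the *oracle property at signal $r$* if
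$$
\Pr(\operatorname{supp}\hat\theta=A)\to1\quad\text{and}\quad \|G^{1/2}(\hat\theta-\tilde\theta)\|\to0\ \text{in probability},
$$
uniformly over all $\theta^*$ with $|A|\le p_0$ and $\min_{j\in A}|\theta_j^*|\ge r$. This implies the selection consistency and the asymptotic normality of contrasts considered by Wang et al. (2018). Their minimum signal is $\rho=r\sigma/\sqrt n$.

### 3.1 Regularity conditions

The quantities $p$, $p_0$, $r>0$, the penalty and the permitted jump size $J\ge0$ may depend on $n$. Put
$$
\tau=\sqrt{2\log p},\qquad L=\tfrac12\log p_0 .
$$
We use two conditions.

(A) The errors are normal with known variance, $p\to\infty$, $p\le n$ and $1\le p_0\le p/2$.

(B) $L/\{(1+J)\tau\}\to\infty$.

Condition (A) allows $p/n\to0$ but does not require it. If $p_0\ge p^c$ for some $c>0$, then Condition (B) says that $J=o(\tau)$. Corollary 1 below shows that Condition (B) marks exactly where the optimal order is lost in orthogonal designs.

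### 3.2 Oracle properties

For $J>0$, let $b(J)$ be the unique positive root of
$$
J=b\tanh(bJ/4), \tag{3}
$$
and put $b(0)=2$. This is a rescaled Curie–Weiss equation. The inequalities $u/(1+u)\le\tanh u\le\min(u,1)$ give
$$
\max(2,J)\le b(J)\le J+2.
$$
For a class of penalties $\mathcal C$ and $s>0$, define
$$
r_{\mathcal C}(s)=
\begin{cases}
\sqrt{2sL/b(J)},&\mathcal C=\mathcal M_2,\\
L/b(J),&\mathcal C=\mathcal M_1,\\
sL,&\mathcal C=\mathcal E.
\end{cases} \tag{4}
$$
The class $\mathcal E$ serves as an elementary benchmark, and for it we always take $J=0$.

**Theorem 1** *Suppose that* (A) *and* (B) *hold and $G=I$. Let $\mathcal C$ be one of the classes in* (4), *and fix $\gamma\in(0,1)$.*

(i) *If $r\ge(1+\gamma)r_{\mathcal C}(\tau)$, there are penalties $P\in\mathcal C$ with $J(P)\le J$ whose global minimizers have the oracle property at signal $r$.*

(ii) *Let $r\le(1-\gamma)r_{\mathcal C}(\tau)$ and $\theta^*=r1_A$ with $|A|=p_0$. With probability tending to one, the following holds simultaneously for all $P\in\mathcal C$ with $J(P)\le J$. Every global minimizer either has support different from $A$ or satisfies*
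$$
p_0^{-1/2}\sum_{j\in A}(\hat\theta_j-\theta_j^*)\le-p_0^{\gamma/9}. \tag{5}
$$

For the oracle estimator, the left side of (5) is standard normal. Thus part (ii) also rules out the weaker form of the oracle property used by Wang et al. (2018).

**Corollary 1** *Suppose that* (A) *holds, $G=I$ and $\alpha\in\{1,2\}$. Some sequence of penalties in $\mathcal M_\alpha$ with $J(P)\le J$ has the oracle property at a signal $r=O(\sqrt{\log p})$ if and only if*
$$
\log p_0=O\{(1+J)\sqrt{\log p}\}.
$$

In particular, if $p_0\ge p^c$, the optimal order requires jumps of order at least $\sqrt{\log p}$. This is the order of the jump of best subset selection.

**Remark 2** The mechanism is simplest for $\alpha=1$ and $J=0$. The shrinkage $P'(t)$ is the mean of $w$ under the tilted law proportional to $e^{-wt}\mu(dw)$, and $-P''(t)$ is its variance. Continuity bounds this variance by one. For $P'(t)$ to decay like $e^{-bt}$, the measure $\mu$ must nearly vanish on $(0,b)$. As $t$ increases, the tilted mean must cross this gap, and halfway across the variance is at least about $b^2/4$. Hence $b$ cannot much exceed 2.

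### 3.3 Correlated designs

For correlated designs the lower bound applies to model selection alone. Fix $\kappa\in(0,1)$, take $J=0$, and put
$$
r_{\mathcal C,\kappa}=\kappa^{-1/2}\,r_{\mathcal C}(\tau/\sqrt\kappa).
$$

**Table 1** Signal thresholds for continuous estimators

| Class | $r_{\mathcal C,\kappa}$ | Order when $p^c\le p_0\le p/2$ |
|---|---|---|
| EXP | $\tau L/\kappa$ | $(\log p)^{3/2}$ |
| Laplace scale mixtures | $L/(2\sqrt\kappa)$ | $\log p$ |
| Normal scale mixtures | $\kappa^{-3/4}\sqrt{\tau L}$ | $(\log p)^{3/4}$ |

**Theorem 2** *Suppose that* (A) *and* (B) *hold with $J=0$. Let $\mathcal C$ be one of the classes in* (4), *and fix $\kappa,\gamma\in(0,1)$.*

(i) *If $r\ge(1+\gamma)r_{\mathcal C,\kappa}$, there are penalties $P\in\mathcal C$ that make* (1) *strictly convex for every design with $\lambda_{\min}(G)\ge\kappa$. Their minimizers have the oracle property at signal $r$, uniformly over these designs.*

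(ii) *Let $r\le(1-\gamma)r_{\mathcal C,\kappa}$ and $\theta^*=r1_A$ with $|A|=p_0$. There are designs with the eigenvalues of $G$ in $[\kappa,2-\kappa]$ for which, with probability tending to one, no $P\in\mathcal C$ that gives a continuous estimator selects $A$.*

Since $\kappa$ may be any fixed number below one, the failure occurs for designs that are nearly orthogonal.

## 4 Tuning parameter selection and hyperpriors

The lower bounds in Theorems 1 and 2 hold simultaneously for all penalties that meet the stability requirement. They therefore cover any data-driven choice among those penalties, including cross-validation, empirical Bayes and the modified BIC of Wang et al. (2018).

One can instead give the tuning parameters a prior and integrate them out. The penalty is then no longer a sum over coordinates. It takes the form
$$
\Pi(\theta)=-\log\int_{[0,\infty)^p}\exp\Big(-\sum_{j=1}^pw_j|\theta_j|^\alpha/\alpha\Big)\,\mu_n(dw), \tag{6}
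$$
where $\mu_n$ is a nonrandom probability measure. We allow any dependence between the $w_j$, and they need not be exchangeable.

**Theorem 3** *Suppose that* (A) *and* (B) *hold with $J=0$, and that $G=I$. If the posterior mode for* (6) *is continuous in the data and has the oracle property at signal $r$, then*
$$
\liminf_{n\to\infty}\frac{r}{L/2}\ge1\quad(\alpha=1),\qquad
\liminf_{n\to\infty}\frac{r}{\sqrt{\tau L}}\ge1\quad(\alpha=2).
$$

By Theorem 1, iid priors come arbitrarily close to both bounds. Dependence therefore does not improve even the constant.

## 5 Construction of the optimal penalty

Choose a threshold $T>0$, a jump size $J\ge0$ and a tolerance $\delta\in(0,1/4)$. Put
$$
v=1-\delta,\qquad t_0=(T+1)/v,\qquad D=(1+\delta)t_0,\qquad B=(1-\delta)b(J).
$$
Define
$$
P_0(t)=-\log\int_0^\infty\exp\Big\{-wt-\frac{(w-T-1)^2}{2v}\Big\}dw,\qquad
H(t)=P_0(t)+\frac{Bt^\alpha}{\alpha D^{\alpha-1}},
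$$
and
$$
P(t)=-\log\frac{e^{-H(t)}+e^{-H(D)}}{e^{-H(0)}+e^{-H(D)}}. \tag{7}
$$
The function $H-H(0)$ is a sum of two members of $\mathcal M_\alpha$. The constant $e^{-H(D)}$ adds an atom at $w=0$. Hence $P\in\mathcal M_\alpha$.

The term $P_0$ is a smoothed MCP. Maximizing over $w$ instead of integrating gives MCP itself, as in Strawderman et al. (2013). This term removes most of the shrinkage by $t_0$, but its derivative then decays only like $1/t$. The second term of $H$ and the atom at zero create a gap in the mixing distribution. This gap is nearly the widest that the jump size $J$ permits.

Theorem 1(i) uses $T=\tau+1$, and Theorem 2(i) uses a rescaled version. Neither choice requires knowledge of $p_0$ or $r$. Adding $t/p$ to $P(t)$ makes the prior proper. This does not affect the results, because the rule is only shifted by $1/p=o(p_0^{-1/2})$.

## 6 Conclusion

Under Conditions (A) and (B), a continuous EXP estimator can be improved substantially by changing its mixing distribution. However, no scale mixture with bounded density and a continuous mode reaches the signal level of MCP. For orthogonal designs and iid priors, Eq. (3) gives the exact relation between the signal level and the largest jump.

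The lower bounds concern global modes with the scales integrated out and $\sigma$ known. They do not apply to posterior medians or to specially chosen local modes. We have not determined the effect of jumps for correlated designs or dependent priors.

## Appendix

*Proof of Proposition 1* If $\Psi$ is strictly convex, the minimizer is unique. As a function of $z$ it is locally bounded and has a closed graph, so it is continuous.

Conversely, let $\hat\theta(z)$ be a continuous choice. The conjugate $\Psi^*$ is finite and convex, and every minimizer at $z$ lies in $\partial\Psi^*(z)$. Hence
$$
0\le\Psi^*(z+h)-\Psi^*(z)-h^\top\hat\theta(z)\le h^\top\{\hat\theta(z+h)-\hat\theta(z)\}=o(\|h\|),
$$
so $\partial\Psi^*(z)=\{\hat\theta(z)\}$. The finite convex function $\Psi^{**}$ has a subgradient $z$ at any given $\theta$, and then $\theta\in\partial\Psi^*(z)$. Thus every $\theta$ is the unique minimizer for some $z$. So $\Psi$ has a strictly supporting affine function at every point, and is strictly convex. □

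We use some elementary facts about the scalar rule. The set $\Theta(z)$ lies in $[0,z]$, and $t_+(z)\le t_-(z')$ for $z<z'$. The graph of $\Theta$ is closed, so $t_+$ is right-continuous with left limit $t_-$. Any positive $t\in\Theta(z)$ satisfies $z=t+P'(t)$. Throughout, $b=b(J)$.

The lower bounds rest on the following lemma.

**Lemma 1** *Fix $\alpha\in\{1,2\}$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds whenever $J+2\le cT$. Let $P\in\mathcal M_\alpha$ satisfy $J(P)\le J$ and $t_-(T)\le T/2$. If $R>0$ belongs to $\Theta(z)$ for some $z\ge T$, then*
$$
P'(R)\ge\frac cb\exp\Big\{-(1+2\delta)\frac{bR^\alpha}{\alpha T^{\alpha-1}}\Big\}.
$$

*Proof* Put $b_1=(1+\delta)b$. We may assume that $z-R=P'(R)<b_1/2$, since otherwise the claim is immediate.

*Step 1: a minimizer with shrinkage near $b_1/2$.* Let
$$
z_1=\inf\{z'\ge T:\ z'-t_+(z')\le b_1/2\}.
$$
This set contains $z$, and it contains $z_1$ by right-continuity. For small $c$ it does not contain $T$, because $T-t_+(T)\ge T/2-J>b_1/2$. Taking the left limit at $z_1$ gives $z_1-t_-(z_1)\ge b_1/2$.

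Set $t^\sharp=t_+(z_1)$ if $z_1<z$, and $t^\sharp=R$ if $z_1=z$. In both cases $t^\sharp\in\Theta(z_1)$, $t^\sharp\le R$ and $z_1-t^\sharp\le b_1/2$. The points $t_-(z_1)$ and $t^\sharp$ differ by at most $J$. So one of them, call it $t$, satisfies
$$
|2m-b_1|\le J,\qquad\text{where } m=z_1-t. \tag{8}
$$
In particular $0<m<b_1$, $T-b_1\le t\le R$ and $m=P'(t)$.

*Step 2: minimality gives a sub-Gaussian bound.* Give $w$ the law $e^{-wt^\alpha/\alpha}\mu(dw)/F(t)$, and put $S=wt^{\alpha-1}$. Then $ES=m$. Let $K=4\operatorname{artanh}\{1/(1+\delta)\}$. For $|x|\le K/b_1$, define $d>-t$ by $(t+d)^\alpha-t^\alpha=\alpha xt^{\alpha-1}$, so that
$$
x=d+(\alpha-1)d^2/(2t).
$$
Since $t$ is a global minimizer at $z_1=t+m$,
$$
\log Ee^{-xS}=P(t)-P(t+d)\le d^2/2-md.
$$
Adding $mx$ gives
$$
\log Ee^{-x(S-m)}\le\frac{d^2}{2}\Big\{1+(\alpha-1)\frac mt\Big\}\le(1+\delta)\frac{x^2}{2}. \tag{9}
$$
The last inequality holds for small $c$, because $d/x\to1$ and $m/t\to0$ uniformly as $c\to0$.

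*Step 3: the law of $S$ cannot avoid $(0,b_1)$.* Put $\eta=E[S;\,S<b_1]$ and $q=m/b_1$. Let $\ell$ be the affine function that agrees with $f(s)=e^{-x(s-m)}$ at $0$ and $b_1$. By convexity, $f\ge\ell$ on $[b_1,\infty)$. On $[0,b_1]$ we have $f''\le x^2e^K$, and hence $f(s)\ge\ell(s)-x^2e^Kb_1s/2$. Taking expectations and using (9), we obtain
$$
e^{xm}(1-q+qe^{-xb_1})=\ell(m)\le e^{(1+\delta)x^2/2}+\tfrac12x^2e^Kb_1\eta\le e^{Vx^2/2}, \tag{10}
$$
where $V=1+\delta+e^Kb_1\eta$.

We now take the value of $x$ at which the inequality of Kearns and Saul (1998) for two-point laws is sharp. Let $y=2q-1$. By (8), $|y|\le J/b_1\le1/(1+\delta)$, so $x=4\operatorname{artanh}(y)/b_1$ is admissible. For this $x$ we have $e^{xb_1/2}=q/(1-q)$, and the left side of (10) equals $e^{xb_1y/2}$. With $h(y)=\operatorname{artanh}(y)/y$ and $h(0)=1$, it follows that
$$
V\ge\frac{b_1^2}{4h(y)}.
$$
If $y=0$, the same bound follows by letting $x\to0$ in (10).

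The function $h$ increases with $|y|$, and (3) gives $4h(J/b)=b^2$. Therefore $V\ge(1+\delta)^2$, and so
$$
\eta\ge\delta e^{-K}/b_1. \tag{11}
$$

*Step 4: passing from $t$ to $R$.* Put $g=b_1/t^{\alpha-1}$. Since $t\le R$ and $F(t)\ge F(R)$,
$$
\eta=\frac{t^{\alpha-1}}{F(t)}\int_{w<g}we^{-wt^\alpha/\alpha}\mu(dw)
\le e^{gR^\alpha/\alpha}\,\frac{R^{\alpha-1}}{F(R)}\int we^{-wR^\alpha/\alpha}\mu(dw)
=e^{gR^\alpha/\alpha}P'(R).
$$
For small $c$ we have $g\le(1+2\delta)b/T^{\alpha-1}$. Together with (11), this proves the lemma. □

The next lemma shows that this decay rate can be approached.

**Lemma 2** *Fix $\alpha\in\{1,2\}$ and $\delta\in(0,1/4)$. There is $c>0$ such that, whenever $J+2\le cT$, the penalty* (7) *satisfies:*

(a) $J(P)\le J$;

(b) $\Phi'(t)>T$ *and* $P'(t)\le2T$ *for all $t>0$*;

(c) $T\le D\le(1+3\delta)T$, *and for $t\ge D$,*
$$
P'(t)\le t\exp\Big\{-B\,\frac{t^\alpha-D^\alpha}{\alpha D^{\alpha-1}}\Big\},
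$$
*where the right side decreases on $[D,\infty)$.*

*Proof* Here $o(1)$ refers to $(J+2)/T\to0$, with $\delta$ fixed. Note that $B>1$ and $B=o(T)$. The bounds on $D$ follow from its definition.

The quantities $P_0'(t)$ and $-P_0''(t)$ are the mean and variance of $N(T+1-vt,v)$ conditioned to be positive. This conditioning increases the mean and decreases the variance. Hence
$$
P_0'(t)\ge T+1-t,\qquad -v\le P_0''(t)\le0.
$$
For $t>t_0$, the conditioned density is proportional to $e^{-(t-t_0)w-w^2/(2v)}$. It is stochastically smaller than the exponential law with rate $t-t_0$, so
$$
P_0'(t)\le(t-t_0)^{-1},\qquad -P_0''(t)\le2(t-t_0)^{-2}. \tag{12}
$$
Since $t+P_0'(t)$ increases, it follows that
$$
t+P_0'(t)\le\max(t,t_0)+2\qquad(t\ge0). \tag{13}
$$
With $\omega(t)=\{1+e^{H(t)-H(D)}\}^{-1}$, we have
$$
P'=\omega H',\qquad P''=\omega H''-\omega(1-\omega)(H')^2,\qquad |H(t)-H(D)|\ge|t-D|/2.
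$$

For $t\ge D$, (12) gives $H'(t)\le1+Bt/D\le t$. Also $\omega(t)\le e^{H(D)-H(t)}$, and $P_0$ increases. This proves the bound in (c). The logarithmic derivative of that bound is $1/t-B(t/D)^{\alpha-1}<0$.

For $t<T$ we have $1-\omega(t)\le e^{-\delta T/2}$, and therefore
$$
\Phi'(t)\ge t+\omega(t)(T+1-t)\ge\omega(t)(T+1)>T.
$$
For $t\ge T$ we have $\Phi'(t)>t\ge T$. On $[0,D]$, (13) gives $P'\le t_0+2+B\le2T$. On $[D,\infty)$, part (c) gives $P'\le D\le2T$. This proves (b).

It remains to prove (a). For all $t>0$,
$$
H''\ge-v,\qquad H'(t)\le2T+|t-D|,\qquad \omega(1-\omega)\le e^{-|t-D|/2}.
$$
Thus $\Phi''(t)\ge\delta-o(1)>0$ whenever $|t-D|\ge\sqrt T$.

Suppose that $t_1<t_2$ both belong to $\Theta(z)$. Then $[t_1,t_2]$ meets $[D-\sqrt T,D+\sqrt T]$. So $t_1\le D+\sqrt T$ and
$$
\Phi'(t_1+)\ge z\ge t_2\ge D-\sqrt T.
$$
If $t_1\le D$, then (13) gives $\Phi'(t_1+)\le\max(t_1,t_0)+2+B$. Since $D-t_0\ge\delta T$, this forces $t_1\ge D-\sqrt T-2-B$. In all cases $t_1=D\{1+o(1)\}$.

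Both points are therefore positive and stationary, and
$$
\Delta:=t_2-t_1=P'(t_1)-P'(t_2)\le H'(t_1)=o(T).
$$
By (12), on $[t_1,t_2]$ we have $H''\ge-o(1)$ and $H'\le B_1$, where $B_1=B\{1+o(1)\}$. The logistic function changes by at most $\tanh(s/4)$ over an interval of length $s$. Hence
$$
\begin{aligned}
\Delta&=\{\omega(t_1)-\omega(t_2)\}H'(t_1)+\omega(t_2)\{H'(t_1)-H'(t_2)\}\\
&\le B_1\tanh(B_1\Delta/4)+o(1)\Delta .
\end{aligned}
$$
Since $B=(1-\delta)b$, this implies $\Delta<b\tanh(b\Delta/4)$ for small $c$.

The function $u\mapsto b\tanh(bu/4)/u$ is strictly decreasing. It equals one at $u=J$, as a limit if $J=0$. Thus $\Delta<J$, which proves (a). In particular, no such pair $t_1<t_2$ exists when $J=0$. □

We next put both lemmas into the form used by the theorems.

**Lemma 3** *Assume* (A) *and* (B), *and let $\mathcal C$ be one of the classes in* (4). *Let $s$ be a fixed positive multiple of $\tau$, and fix $\gamma\in(0,1)$. Then $r_{\mathcal C}(s)/\tau\to\infty$ and $r_{\mathcal C}(s)=p_0^{o(1)}$. Moreover, there is $\delta\in(0,1/4)$ such that the following hold for large $n$, with $T=(1-\delta)s$.*

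(i) *Let $P\in\mathcal C$ satisfy $J(P)\le J$ and $t_-(T)=0$. For $\mathcal C=\mathcal M_\alpha$, the weaker condition $t_-(T)\le T/2$ suffices. If $R\in\Theta(z)$ for some $z\ge T$ and $0<R\le(1-\gamma/2)r_{\mathcal C}(s)$, then*
$$
P'(R)\ge p_0^{-1/2+\gamma/8}.
$$

(ii) *There is $P\in\mathcal C$ with $J(P)\le J$, $\Phi'>s+1$ on $(0,\infty)$, $\sup P'=O(\tau)$ and*
$$
\sup\{P'(t):t\ge(1+\gamma/2)r_{\mathcal C}(s)\}=o(p_0^{-1/2}).
$$

*Proof* Condition (B) and $L\le\tau^2/4$ give $b\tau=o(L)$ and $J+2=o(\tau)$. The first two claims follow from (4).

Let $\mathcal C=\mathcal M_\alpha$. In Lemma 1, the factor $c/b$ is $e^{-o(L)}$. The exponent has absolute value at most
$$
\frac{(1+2\delta)(1-\gamma/2)}{1-\delta}L\le(1-\gamma/3)L
$$
for small $\delta$. Hence $P'(R)\ge e^{-(1-\gamma/4)L}$, which is (i).

For (ii), apply Lemma 2 with threshold $s+1$. At $t=(1+\gamma/2)r_{\mathcal C}(s)$, the exponent in part (c) has absolute value at least
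$$
\Big\{\frac{(1-\delta)(1+\gamma/2)}{1+3\delta}-o(1)\Big\}L\ge(1+\gamma/4)L
$$
for small $\delta$. Since $t=e^{o(L)}$ and the bound decreases, (ii) follows.

For $\mathcal C=\mathcal E$, write $P'(t)=T_0e^{-t/a'}$. By Proposition 1, $J(P)=0$ is equivalent to $T_0\le a'$. Also, $t_-(T)=0$ implies $T_0\ge T$. Hence $P'(R)\ge Te^{-R/T}$, which gives (i). The choice $T_0=a'=s+1$ gives (ii). □

*Proof of Theorem 1* We use Lemma 3 with $s=\tau$. The event $\max_j|\xi_j|\le\tau$ has probability $1-O(1/\tau)$, and we work on it.

(i) Take $P$ from Lemma 3(ii). For $j\notin A$, the inequality $\Phi'>\tau$ gives $\hat\theta_j=0$. For $j\in A$,
$$
|\hat\theta_j|\ge|z_j|-\sup P'\ge r-O(\tau)\ge(1+\gamma/2)r_{\mathcal C}(\tau).
$$
Thus the support is $A$, and
$$
\|\hat\theta-\tilde\theta\|^2=\sum_{j\in A}P'(|\hat\theta_j|)^2=o(1).
$$

(ii) With probability tending to one, $\xi_k>T$ for some $k\notin A$. Suppose that this occurs and that a minimizer has support $A$. Then $0\in\Theta(\xi_k)$, so $\Theta(z)=\{0\}$ for $0\le z\le T$. Consequently $|z_j|>T$ for all $j\in A$.

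Next,
$$
\Pr\Big(\min_{j\in A}|z_j|>T,\ \min_{j\in A}z_j<0\Big)\to0. \tag{14}
$$
Indeed, for large $n$ this probability is at most $(3/4)^{p_0}$ if $r\le T$. It is at most $p\Pr(\xi_1<-2T)$ if $r>T$.

We may therefore assume that $z_j>T$ for all $j\in A$. Then
$$
0<\hat\theta_j\le r+\tau\le(1-\gamma/2)r_{\mathcal C}(\tau).
$$
Since $\hat\theta_j-\theta_j^*=\xi_j-P'(\hat\theta_j)$, Lemma 3(i) gives
$$
p_0^{-1/2}\sum_{j\in A}(\hat\theta_j-\theta_j^*)\le p_0^{-1/2}\sum_{j\in A}\xi_j-p_0^{\gamma/8}.
$$
The first term on the right is standard normal, and (5) follows. None of the excluded events depends on $P$. □

*Proof of Corollary 1* If the condition fails, then (B) holds along a subsequence. Along it $r_{\mathcal M_\alpha}(\tau)/\tau\to\infty$, and Theorem 1(ii) excludes $r=O(\tau)$.

Suppose that the condition holds. Since $\mathcal M_1\subset\mathcal M_2$, it suffices to treat $\alpha=1$. Apply Lemma 2 with $\delta=1/5$, $T=\tau+1$ and jump size $\min(J,cT-2)$. The condition and $L\le\tau^2/4$ give $L/B=O(\tau)$. Hence
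$$
t_*=D+(L+\tau)/B=O(\tau),
$$
and $P'(t)\le t_*e^{-L-\tau}=o(p_0^{-1/2})$ for $t\ge t_*$. The proof of Theorem 1(i) now applies with $r=t_*+\tau+2T$. □

*Proof of Theorem 2* We use Lemma 3 with $s=\tau/\sqrt\kappa$.

(i) Take $\bar P$ from Lemma 3(ii), and put $P(t)=\bar P(\sqrt\kappa\,t)$. By Proposition 1, $\kappa t^2/2+P(|t|)$ is strictly convex. So (1) is strictly convex whenever $\lambda_{\min}(G)\ge\kappa$. Furthermore,
$$
P'(0+)\ge\tau+\sqrt\kappa,\qquad \sup\{P'(t):t\ge(1+\gamma/2)r_{\mathcal C,\kappa}\}=o(p_0^{-1/2}).
$$

The coordinates of $\tilde\theta_A-\theta_A^*=G_{AA}^{-1}\xi_A$ have variance at most $1/\kappa$. For $k\notin A$, the variable $\zeta_k=\xi_k-G_{kA}G_{AA}^{-1}\xi_A$ has variance at most one. With probability $1-O(1/\tau)$, these variables are all bounded in absolute value by $\tau/\sqrt\kappa$ and $\tau$, respectively.

On this event, put $g(\theta_A)=(\operatorname{sign}(\theta_j)P'(|\theta_j|))_{j\in A}$. This map is continuous on the closed unit ball around $\tilde\theta_A$, and its norm is uniformly $o(1)$ there. By Brouwer's theorem, the ball contains a solution of
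$$
\hat\theta_A=\tilde\theta_A-G_{AA}^{-1}g(\hat\theta_A).
$$
Extend this solution by zero outside $A$. For $k\notin A$, the inequality $G_{kA}G_{AA}^{-1}G_{Ak}\le1$ gives
$$
|z_k-G_{kA}\hat\theta_A|\le|\zeta_k|+\kappa^{-1/2}\|g(\hat\theta_A)\|<P'(0+).
$$
The optimality conditions hold, so $\hat\theta$ is the unique minimizer. Finally,
$$
\|G^{1/2}(\hat\theta-\tilde\theta)\|\le\kappa^{-1/2}\|g(\hat\theta_A)\|=o(1).
$$
This is the usual witness argument, as in Fan and Lv (2011) and Loh and Wainwright (2017).

(ii) Choose $k\notin A$, put $u=p_0^{-1/2}1_A$, and take
$$
G=I+(1-\kappa)(e_ku^\top+ue_k^\top).
$$
This matrix has unit diagonal and eigenvalues $\kappa$, $1$ and $2-\kappa$. Designs of this kind are standard counterexamples for the LASSO (Zhao and Yu 2006).

Suppose that $P$ gives a continuous estimator. By Proposition 1, the Hessian $G+P''(t)I$ at $(t,\dots,t)$ is positive semidefinite for every $t>0$. Hence $P''\ge-\kappa$. Put $\bar P(t)=P(t/\sqrt\kappa)$. The function $t^2/2+\bar P(t)$ is convex, analytic on $(0,\infty)$ and not affine. It is therefore strictly convex, and $J(\bar P)=0$. Also, $P'(0+)$ is finite and $t+P'(t)\ge P'(0+)$.

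Let $T_1=(1-\delta)\tau$. With probability tending to one, $\max_j|\xi_j|\le\tau$, $|\xi_k-(1-\kappa)u^\top\xi|\le\tau$, and $\xi_l>T_1$ for some $l\notin A\cup\{k\}$. Suppose that these events occur and that the estimator selects $A$. Optimality at $l$ gives $P'(0+)>T_1$. For $j\in A$,
$$
|z_j|=|\hat\theta_j|+P'(|\hat\theta_j|)\ge P'(0+)>T_1 .
$$
In particular, $P'(0+)\le r+\tau$.

The vector $z_A$ has the same law as in Theorem 1. By (14), we may assume that all its coordinates are positive, so that $0<\hat\theta_j\le r+\tau$. For the penalty $\bar P$, every $R>0$ is the minimizer at the argument $R+\bar P'(R)\ge T_1/\sqrt\kappa$. Lemma 3(i), applied to $\bar P$ at $R=\sqrt\kappa\,\hat\theta_j$, gives
$$
P'(\hat\theta_j)\ge\sqrt\kappa\,p_0^{-1/2+\gamma/8}.
$$
Optimality at $k$ now implies
$$
\begin{aligned}
r+\tau\ge P'(0+)&\ge z_k-G_{kA}\hat\theta_A\\
&=\xi_k-(1-\kappa)u^\top\xi+\frac{1-\kappa}{\sqrt{p_0}}\sum_{j\in A}P'(\hat\theta_j)\\
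&\ge(1-\kappa)\sqrt\kappa\,p_0^{\gamma/8}-\tau .
\end{aligned}
$$
This is impossible for large $n$, since $r+2\tau=p_0^{o(1)}$. Again, the excluded events do not depend on $P$. □

*Proof of Theorem 3* Suppose that $r\le(1-\gamma)r_{\mathcal M_\alpha}(\tau)$ along a subsequence, for some $\gamma\in(0,1)$. Take $\delta$ and $T=(1-\delta)\tau$ from Lemma 3. By Proposition 1, $\Psi(\theta)=\|\theta\|^2/2+\Pi(\theta)$ is strictly convex. We shall apply Lemma 3(i) to a one-dimensional section of $\Pi$.

Independently of $\xi$, draw $A$ uniformly among the sets of size $p_0$, and draw $j$ uniformly from $A$. Put $A'=A\setminus\{j\}$. Let $\theta$ and $\theta'$ be the posterior modes for the data
$$
z=r1_A+\xi\qquad\text{and}\qquad z'=r1_{A'}+\xi .
$$
These data agree outside coordinate $j$. By the oracle property, with probability tending to one the supports are $A$ and $A'$, and
$$
\|\theta_A-z_A\|\le\tfrac12,\qquad\|\theta'_{A'}-z_{A'}\|\le\tfrac12 . \tag{15}
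$$

Given $z$, the most probable value of $A$ is the set of its $p_0$ largest coordinates. Since the mode recovers $A$ with probability tending to one, so does this Bayes rule. Hence, with probability tending to one,
$$
\min_{k\in A}z_k\ge\max_{k\notin A}\xi_k>T+1. \tag{16}
$$

*Step 1: the threshold at coordinate $j$ is large.* Let $\bar\theta$ minimize $\Psi(x)-x^\top z'$ over the vectors $x$ supported in $A'$. For $k\notin A'$, let $T_k$ be the right derivative of $t\mapsto\Psi(\bar\theta+te_k)$ at zero. Let $N$ be the number of these $k$ with $T_k<T+1$. All these quantities depend only on $(A',\xi_{A'})$.

If $\theta'=\bar\theta$, then $\xi_k\le T_k$ for every $k\notin A'$. For large $n$ we have $\Pr(\xi_1>T+1)\ge p^{-1+\delta}$. Therefore
$$
\Pr(\theta'=\bar\theta\mid A',\xi_{A'})\le\exp(-Np^{-1+\delta}).
$$
Since $\Pr(\theta'=\bar\theta)\to1$, we have $N\le p^{1-\delta/2}$ with probability tending to one. Given $(A',\xi)$, the index $j$ is uniform on the complement of $A'$, which has at least $p/2$ elements. Thus $\Pr(T_j\ge T+1)\to1$.

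From now on we work on the event where this bound, (15), (16) and $\max_k|\xi_k|\le\tau$ all hold.

*Step 2: the bound passes to the section through $\theta$.* Let $\theta^0$ be $\theta$ with its $j$th coordinate set to zero, and put $u=\theta^0-\theta'$. Then $u$ is supported in $A'$, and $\|u\|\le1$.

A directional derivative of a finite convex function is attained by a subgradient. So $\Psi$ has a subgradient at $\theta'$ with $j$th coordinate $T_j$. Its coordinates in $A'$ equal $z_{A'}$, because $\Psi$ is differentiable in those coordinates at $\theta'$. Hence
$$
\Psi(\theta^0+e_j)\ge\Psi(\theta')+z^\top u+T_j. \tag{17}
$$

For $k\in A'$, put $d_k=\partial_k\Pi(\theta')=z_k-\theta_k'$. By (15) and (16), $\theta_k^0$ and $\theta_k'$ are positive and $0\le d_k\le1/2\le\theta_k'$. Jensen's inequality, applied to (6) with the mixing measure tilted at $\theta'$, gives
$$
\Pi(\theta^0)-\Pi(\theta')\le\sum_{k\in A'}d_k\Big\{u_k+(\alpha-1)\frac{u_k^2}{2\theta_k'}\Big\}.
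$$
Consequently,
$$
\Psi(\theta^0)\le\Psi(\theta')+z^\top u+\|u\|^2. \tag{18}
$$

Define $P(t)=\Pi(\theta^0+te_j)-\Pi(\theta^0)$. This belongs to $\mathcal M_\alpha$: its mixing law is the marginal of $w_j$ after tilting at $\theta^0$. The corresponding function
$$
\Phi(t)=\Psi(\theta^0+te_j)-\Psi(\theta^0)
$$
is strictly convex, so $J(P)=0$. By convexity, (17) and (18),
$$
\Phi'(1)\ge\Phi(1)\ge T_j-1\ge T.
$$
Hence $t_-(T)\le1\le T/2$.

*Step 3: the contradiction.* For this scalar penalty, $\theta_j\in\Theta(z_j)$, where $z_j\ge T$ and $0<\theta_j\le r+\tau$. By Lemma 3(i),
$$
z_j-\theta_j=P'(\theta_j)\ge p_0^{-1/2+\gamma/8} \tag{19}
$$
with probability tending to one.

On the other hand, $\theta$ depends only on $(A,\xi)$, and given these, $j$ is uniform on $A$. Under the first inequality of (15), at most $p_0^{1-\gamma/4}$ indices in $A$ can satisfy (19). So (19) has probability at most $p_0^{-\gamma/4}+o(1)$, which tends to zero. This contradiction proves the theorem. □
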